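\documentclass[12pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}

\title{Sharp constants in the isotropic MM* bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

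\begin{document}

\maketitle

\begin{abstract}
We show that every convex body $K\subset\R^n$ with barycenter at the origin
and identity covariance matrix satisfies
$$
  M^*(K)\leq\sqrt{2n\log n}+C\sqrt n.
$$
The regular simplex attains this bound up to the value of the universal
constant $C$. This determines the leading constant in Bizeul's estimate
$M^*(K)\leq C\sqrt{n\log n}$. We also find the asymptotically best constant in
the Gaussian comparison of Bizeul and Klartag. It follows that, uniformly over
the same bodies as $n\to\infty$,
$$
  M(K)M^*(K)\leq(2+o(1))\log n,
$$
again with asymptotic equality for the simplex. The proofs rest on a
Bochner-type inequality for the covariance matrices of exponential tilts.
\end{abstract}

\section{Introduction}

Let $n\geq2$. A random vector in $\R^n$ is log-concave if it has a density
whose logarithm is concave, and isotropic if it has mean zero and covariance
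matrix $\Id$. We call a convex body $K\subset\R^n$ isotropic when a uniform
random point $X_K$ of $K$ is isotropic; no volume normalization is imposed.
Write $h_K(x)=\sup_{y\in K}\ip{x}{y}$ for the support function. A gauge is a
function of the form $\norm{x}_K=\inf\{t>0:x\in tK\}$, where $K$ is a convex
body, not necessarily symmetric, with the origin in its interior. If $G$ is a
standard Gaussian vector, the mean-norm and the mean-width
\[
  M(K)=\frac{\E\norm{G}_K}{\E|G|},
  \qquad
  M^*(K)=\frac{\E h_K(G)}{\E|G|}
\]
are the averages of these two functions over the unit sphere.

Bizeul~\cite{Bizeul} proved that $M^*(K)\leq C\sqrt{n\log n}$ for isotropic
$K$, with an unspecified universal constant. This order cannot be lowered, so
the remaining question is how large $M^*(K)$ really is. Our main result answers
it up to an additive error.

\begin{theorem}\label{thm_main}
Every isotropic convex body $K\subset\R^n$ satisfies
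\[
  M^*(K)\leq\sqrt{2n\log n}+C\sqrt n,
\]
where $C>0$ is a universal constant.
\end{theorem}

The isotropic regular simplex $\Delta_n$ has mean-width
$\sqrt{2n\log n}+O(\sqrt n)$. Thus no isotropic body exceeds the simplex by
more than a constant multiple of the mean-width of the isotropic Euclidean
ball.

The result of~\cite{Bizeul} improved the bound $C\sqrt n\log^2n$, which comes
from the work of E.~Milman~\cite{Milman} and the slicing theorem. Brazitikos
and Pandis~\cite{BrazitikosPandis} later reached $C\sqrt n\log n$ by a
deterministic argument. Paouris and Pathak~\cite{PaourisPathak} obtained the
optimal order in the maximal Gaussian measure position, also for the
intersections of the body with Euclidean balls, and
Brazitikos~\cite{Brazitikos} proved such local estimates in isotropic position.
All of these bounds hold up to universal factors. We deduce
Theorem~\ref{thm_main} from a local estimate with the exact leading term.

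\begin{theorem}\label{thm_local}
Let $K\subset\R^n$ be an isotropic convex body, and let $L\subset K$ be a
non-empty compact convex set contained in a Euclidean ball of radius
$R\geq\sqrt n$. Then
\[
  M^*(L)\leq\sqrt{2n\log(R^2/n)}+C\sqrt n,
\]
where $C>0$ is a universal constant.
\end{theorem}

An isotropic body lies in the centered ball of radius $\sqrt{n(n+2)}$
\cite[Theorem~4.1]{KLS}, so Theorem~\ref{thm_main} is the case $L=K$.

We turn to the mean-norm. Bizeul and Klartag~\cite{BK} compared Gaussian and
log-concave vectors, in the direction opposite to that of Eldan and
Lehec~\cite{EldanLehec}. Together with the third-moment bound
of~\cite{Letwin,Bizeul}, their result reads
$\E\norm{G}\leq C\sqrt{\log n}\,\E\norm{X}$. Here too we identify the constant,
although without a rate.

\begin{theorem}\label{thm_gauge}
For every isotropic log-concave random vector $X$ in $\R^n$ and every gauge,
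\[
  \E\norm{G}\leq(1+o(1))\sqrt{2\log n}\;\E\norm{X},
\]
where $o(1)$ depends only on $n$ and tends to zero as $n\to\infty$.
\end{theorem}

Since $\norm{X_K}_K\leq1$, Theorems~\ref{thm_main} and~\ref{thm_gauge} have the
following consequence.

\begin{corollary}\label{cor_MM}
As $n\to\infty$, uniformly over isotropic convex bodies $K\subset\R^n$,
\[
  M(K)\leq(1+o(1))\sqrt{\frac{2\log n}{n}},
  \qquad
  M(K)M^*(K)\leq(2+o(1))\log n.
\]
\end{corollary}

As in \cite{EldanLehec,BK,PaourisPathak}, we compare a martingale of stochastic
localization with a Brownian motion. The constant obtained depends on the speed
of the extreme eigenvalues of the covariance process, which are driven by the
matrices $T_k=\E[X_k\,X\otimes X]$ of isotropic log-concave vectors. The usual
input is $\sum_kT_k^2\preceq8\Id$, whereas the simplex corresponds to the value
$4$. Our main tool, Lemma~\ref{lem_key}, is an integration by parts in the tilt
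variable. It replaces $\sum_kT_k^2$ by the operator $Y\mapsto\sum_kT_kYT_k$,
whose norm is at most $4$ by the moment-measure estimates of
Chen-Klartag~\cite{ChenKlartag} and Letwin~\cite{Letwin}. For matrices
depending linearly on a Gaussian vector, related second-order parameters were
introduced by Tropp~\cite{Tropp} and by Bandeira, Kunisky, Nizi\'c-Nikolac,
Pesenti and Wang~\cite{Fock}. Theorem~\ref{thm_gauge} requires a localization
which depends on its whole past, and there we integrate by parts in an extra
observation that the process does not see.

\paragraph{Optimality of the estimates.}
The simplex gives asymptotic equality in Theorem~\ref{thm_gauge} and in both
parts of Corollary~\ref{cor_MM}. Products of simplices show that
Theorem~\ref{thm_local} is sharp, up to the value of $C$, in the whole range
$\sqrt n\leq R\leq\sqrt{n(n+2)}$. See Section~\ref{sec_opt}. We do not prove
that the simplex is an exact maximizer in any given dimension. Nor do we find
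the best asymptotic constant in front of $\sqrt{n\log n}$ for origin-symmetric
bodies; it lies between $1$, the value for the cross-polytope, and $\sqrt2$.

Section~\ref{sec_key} contains the integration by parts. The mean-width is
treated in Section~\ref{sec_width}, and the mean-norm and the examples in
Section~\ref{sec_norm}. Appendix~\ref{sec_app} derives the cumulant estimates
we need from the literature.

\paragraph{Notation.}
The letters $C,c$ stand for positive constants, universal unless stated
otherwise. For vectors, matrices and tensors alike, $\ip{\cdot}{\cdot}$ is the
entrywise scalar product and $|\cdot|$ is the associated norm. The operator
norm is $\norm{\cdot}_{\op}$, and $\preceq$ is the order of quadratic forms. We
write $f[s,t]=(f(s)-f(t))/(s-t)$, with $f[s,s]=f'(s)$.

\section{Covariance matrices of exponential tilts}\label{sec_key}

\subsection{Cumulants and stochastic localization}

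Let $T$ and $S$ be the third and fourth cumulant tensors of an isotropic
log-concave vector, in some orthonormal basis. Consider the symmetric matrices
$T_k=(T_{ijk})_{i,j}$ and $S_{kl}=(S_{ijkl})_{i,j}$. The next lemma is proved
in Appendix~\ref{sec_app}.

\begin{lemma}\label{lem_cum}
We have
\begin{equation}\label{eq_slices}
  \sum_kT_k^2\preceq8\Id,\qquad\sum_{k,l}S_{kl}^2\preceq C\Id.
\end{equation}
Moreover, for all $n\times n$ matrices $Y_1,\dots,Y_n$,
\begin{equation}\label{eq_four}
  \sum_{k,l}\ip{T_kY_l}{T_lY_k}\leq4\sum_l|Y_l|^2.
\end{equation}
\end{lemma}

Given weights $w_1,\dots,w_n\geq0$, let $w_*$ denote, in each term of a sum,
the largest weight among the indices of that term. Then
\begin{equation}\label{eq_sym}
  \sum_{i,j,k}T_{ijk}^2w_*
  +\sum_{i,j,k,l}\left(S_{ijkl}^2+(T_kT_l)_{ij}^2\right)w_*
  \leq C\sum_iw_i.
\end{equation}
Indeed, bound the maximum by the sum. By~\eqref{eq_slices}, if any one index of
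one of these three tensors is fixed, the squares of the remaining entries have
a bounded sum. This way of charging each term to its largest weight follows
Guan~\cite{Guan}.

We recall Eldan's stochastic localization~\cite{Eldan}; see
\cite{LeeVempala,EMZ,KlartagPutterman} for the facts below. Let $X$ have a
compactly supported log-concave law $\mu$, and let $(B_t)$ be an independent
Brownian motion. One observes
\[
  \dd\theta_t=P_tX\dd t+P_t^{1/2}\dd B_t,\qquad\theta_0=0,
\]
where the control $P_t$ is a bounded positive definite matrix adapted to the
filtration $(\cF_t)$ of the observations. Given $\cF_t$, the law $\mu_t$ of $X$
is proportional to
\[
  \exp\left(\ip{\theta_t}{x}-\tfrac12\ip{Q_tx}{x}\right)\dd\mu(x),
  \qquad Q_t=\int_0^tP_s\dd s.
\]
For an $(\cF_t)$-Brownian motion $(W_t)$, its mean $a_t$ and covariance matrix
$A_t$ satisfy
\[
  \dd\theta_t=P_ta_t\dd t+P_t^{1/2}\dd W_t,
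  \qquad
  \dd a_t=A_tP_t^{1/2}\dd W_t,
\]
\[
  \dd A_t=\sum_k\partial_kA_t\,(P_t^{1/2}\dd W_t)_k-A_tP_tA_t\dd t.
\]
Here $\partial_k$ is the derivative in $\theta$ at fixed $Q$. In an eigenbasis
of $A$, with eigenvalues $\lambda_i$,
\begin{equation}\label{eq_derivative}
  (\partial_kA)_{ij}=\sqrt{\lambda_i\lambda_j\lambda_k}\,T_{ijk},
  \qquad
  (\partial_kf(A))_{ij}=f[\lambda_i,\lambda_j]\,(\partial_kA)_{ij}
\end{equation}
for smooth $f$. From now on $T$ and $S$ are the cumulants of the current tilted
measure after the normalization $x\mapsto A^{-1/2}(x-a)$. Writing
$\nabla A_{ij}=((\partial_kA)_{ij})_k$, It\^o's formula shows that the drift of
$\Tr f(A_t)$ is
\begin{equation}\label{eq_ito}
  \frac12\sum_{i,j}f'[\lambda_i,\lambda_j]\ip{P\nabla A_{ij}}{\nabla A_{ij}}
  -\Tr\left(f'(A)APA\right).
\end{equation}

We call the case $P_t=\Id$ the standard localization. There $\theta_t=tX+B_t$,
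the matrix $A_t$ is a function of $\theta_t$, and $A_t\preceq t^{-1}\Id$ by the
Brascamp-Lieb inequality. The density $e^{-U}$ of $\theta_t$ satisfies
\begin{equation}\label{eq_U}
  \nabla^2U=t^{-1}\Id-A_t\preceq t^{-1}\Id.
\end{equation}

\subsection{A Bochner argument}

Let $A(\theta)$ be the covariance matrix of the tilt by $e^{\ip{\theta}{x}}$ of
a compactly supported log-concave measure, and let $P$ be a constant positive
definite matrix. Let $\theta$ be random, with a smooth positive density
$e^{-U}$ such that $\nabla^2U\preceq(tP)^{-1}$ for some $t>0$. For functions
$F,H$ of $\theta$ with values in $\R^{n\times n}$, set
\[
  \cI=\E\sum_{k,l}P_{kl}\ip{(\partial_kA)F}{\partial_lH},
  \qquad
  \cD^2=\E\sum_{k,l}(PAP)_{kl}\ip{A\,\partial_kF}{\partial_lF},
\]
\[
  \cR^2=\E\Big[\sum_{k,l}\pi_k^2\big(|S_{kl}A^{1/2}F|^2+|T_kT_lA^{1/2}F|^2\big)
  +\sum_k\Big(\pi_k^2+\frac{\pi_k}{t}\Big)|T_kA^{1/2}F|^2\Big].
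\]
In the last line we use, at each point, an orthonormal eigenbasis of
$A^{1/2}PA^{1/2}$, and the $\pi_k$ are the eigenvalues of this matrix.

\begin{lemma}\label{lem_key}
If $F$ and $H$ are smooth and bounded, with bounded first derivatives, then
\[
  \cI\leq\left(\E|A^{1/2}H|^2\right)^{1/2}(2\cD+C\cR).
\]
\end{lemma}

\begin{proof}
The matrices $A$ and $\partial_kA$ are bounded. Multiplying by a cutoff and
using dominated convergence, we may thus assume that $F$ and $H$ have compact
support. For a family $v=(v^k)_{k\leq n}$ of matrix-valued functions, put
$\nabla^*v=\sum_k(\partial_kU\,v^k-\partial_kv^k)$, the adjoint of the
gradient. The relation
$\partial_l\nabla^*v=\nabla^*\partial_lv+\sum_k\partial_{kl}U\,v^k$ and two
integrations by parts give Bochner's identity
\begin{equation}\label{eq_bochner}
  \E\ip{\nabla^*v}{\nabla^*u}
  =\E\sum_{k,l}\ip{\partial_lv^k}{\partial_ku^l}
  +\E\sum_{k,l}\partial_{kl}U\ip{v^k}{u^l}.
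\end{equation}
Choose
\[
  v^k=\sum_lP_{kl}(\partial_lA)F,\qquad u^k=A^{-1}v^k,
  \qquad Z^2=\E|A^{-1/2}\nabla^*v|^2.
\]
Since $\cI=\E\ip{\nabla^*v}{H}$, it suffices to show that $Z\leq2\cD+C\cR$. By
the product rule,
\begin{equation}\label{eq_Z}
  Z^2=\E\ip{\nabla^*v}{\nabla^*u}-\E\ip{A^{-1/2}\nabla^*v}{\zeta},
  \qquad
  \zeta=A^{-1/2}\sum_k(\partial_kA)u^k.
\end{equation}

We estimate $|\zeta|$ and the two sums in~\eqref{eq_bochner} pointwise. These
three numbers are unchanged by a linear substitution $\theta=V\theta'$, if
$A,P,F$ are replaced by $V^\top AV$, $V^{-1}PV^{-\top}$, $V^{-1}F$. We may
therefore assume that $A=\Id$ and $P=\operatorname{diag}(\pi_k)$ at the point
under consideration. There $v^k=u^k=\pi_kT_kF$, so~\eqref{eq_slices} and the
hypothesis on $U$ give
\[
  |\zeta|^2=\Big|\sum_kT_k(\pi_kT_kF)\Big|^2\leq8\sum_k\pi_k^2|T_kF|^2,
  \qquad
  \sum_{k,l}\partial_{kl}U\ip{v^k}{u^l}\leq\sum_k\frac{\pi_k}{t}|T_kF|^2.
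\]
Next,
\[
  \partial_lv^k=\pi_k(T_k\partial_lF+S_{kl}F),
  \qquad
  \partial_ku^l=\pi_l(T_l\partial_kF+S_{kl}F-T_kT_lF).
\]
In the scalar product of these two matrices we exchange the factors $\pi_k$ and
$\pi_l$. With $Y_l=\pi_l\partial_lF$, this gives
\[
  \sum_{k,l}\ip{\partial_lv^k}{\partial_ku^l}
  =\sum_{k,l}\ip{T_kY_l+\pi_lS_{kl}F}{T_lY_k+\pi_k(S_{kl}-T_kT_l)F}.
\]
Note that $\sum_l|Y_l|^2$ is the integrand of $\cD^2$. We apply~\eqref{eq_four}
to the leading term. For the other terms we use Cauchy-Schwarz and
$\sum_{k,l}|T_kY_l|^2\leq8\sum_l|Y_l|^2$. After integration, \eqref{eq_bochner}
and~\eqref{eq_Z} yield
\[
  Z^2\leq4\cD^2+C\cD\cR+C\cR^2+CZ\cR,
\]
and hence $Z\leq2\cD+C\cR$.
\end{proof}

\subsection{Exponential weights}\label{sec_weights}

Both applications of Lemma~\ref{lem_key} use the following notation. Let $b>0$
and $y_1,\dots,y_n>0$. Put $z(y)=e^{-by}$ and $w=z^2$, and abbreviate
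$z_i=z(y_i)$, $w_i=w(y_i)$. Coefficients of $T_{ijk}^2$ will always be
symmetrized in $i,j$, and \emph{we write them down only for $y_i\leq y_j$}. Set
\[
  [\phi]=-\phi[y_i,y_j],\qquad d=y_j-y_i,\qquad
  \ell=\frac{[z]}{b},\qquad m=\frac{z_i+z_j}{2},\qquad r=\frac{y_i^2}{y_k^2}.
\]
Since $\ell$ is the logarithmic mean of $z_i$ and $z_j$,
\begin{equation}\label{eq_means}
  0<\ell\leq m\leq z_i,\qquad bd\ell\leq z_i,\qquad[w]=2b\ell m.
\end{equation}
We have the product rule $[\phi\psi]=\phi(y_i)[\psi]+\psi(y_j)[\phi]$. Finally,
\begin{equation}\label{eq_r}
  r^2\ell^2\leq r\ell m+\frac{w_*}{by_k}\qquad\text{whenever }by_k\geq3.
\end{equation}
This is clear if $r\leq1$. Otherwise $y_i=(1+s)y_k$ with $s>0$, and
\[
  (r^2-r)\ell m\leq2s(1+s)^3e^{-2by_ks}w_k\leq2se^{-by_ks}w_k
  \leq\frac{w_k}{by_k}.
\]

\section{Mean-width bound}\label{sec_width}

\subsection{The covariance process}

Dimension-free bounds on the spectrum of $A_t$ go back to Guan~\cite{Guan}, and
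were developed into tail estimates by Klartag and Lehec~\cite{KlartagLehec}. We
need a version with the exact variance and an explicit error term.

\begin{proposition}\label{prop_cov}
For the standard localization of a compactly supported isotropic log-concave
measure, and all $\beta,t>0$,
\[
  \E\Tr\exp\left(\beta(\Id-A_t^{-1/2})\right)
  \leq n\exp\left(\frac{\beta^2t}{2}+C_0\beta\sqrt t\right),
\]
where $C_0\geq8$ is a universal constant.
\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec_weights} with $b=\beta/2$ and
$y_i=\lambda_i^{-1/2}\geq\sqrt t$. Define
\[
  \Phi(t)=\E\sum_iw_i,\qquad\cJ(t)=\E\sum_{i,j,k}T_{ijk}^2\,r\ell m.
\]
If $f(\lambda)=\phi(\lambda^{-1/2})$, then
\begin{equation}\label{eq_change}
  \lambda_i\lambda_j\lambda_k\,f[\lambda_i,\lambda_j]
  =\frac{[\phi]}{y_k^2(y_i+y_j)}.
\end{equation}
The functions of $\lambda$ used in this proof are powers times
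$e^{-c/\sqrt\lambda}$ with $c>0$. They extend smoothly to $\lambda=0$, so all
integrands below are bounded.

Apply~\eqref{eq_ito} to $f(\lambda)=e^{-2b/\sqrt\lambda}$, whose derivative is
$by^3w$. The last term of~\eqref{eq_ito} is non-positive. Since
$[y^3w]\leq2by_i^3\ell m$, formulas \eqref{eq_derivative} and~\eqref{eq_change}
give
\begin{equation}\label{eq_Phi}
  \Phi'\leq\frac{b^2}{2}\cJ.
\end{equation}

\emph{Step 1: the bound on $\cJ$.} Suppose that
$\varepsilon:=1/(b\sqrt t)\leq1/4$. We claim that
\begin{equation}\label{eq_J}
  \cJ\leq(4+C\varepsilon)\Phi.
\end{equation}
For $0\leq p\leq2$, the functions $y^pz$ and $y^pw$ decrease on
$[\sqrt t,\infty)$. Hence $(y_i/y_k)^pw_i\leq\max(w_i,w_k)$ for any two
indices, and
\begin{equation}\label{eq_rule}
  y_k^{-q}y_i^pw_i\leq t^{-(q-p)/2}w_*\qquad(q\geq p).
\end{equation}
By~\eqref{eq_U}, Lemma~\ref{lem_key} applies to the measure
$e^{-t|x|^2/2}\mu$ and the vector $\theta_t$, with
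\[
  P=\Id,\qquad F=A^{-1}\exp(-bA^{-1/2}),\qquad H=A^{-1/2}\exp(-bA^{-1/2}).
\]
Then $\E|A^{1/2}H|^2=\Phi$, $\pi_k=y_k^{-2}$, and $A^{1/2}F$ is diagonal with
entries $y_jz_j$. From \eqref{eq_rule} and~\eqref{eq_sym} we get
$\cR^2\leq C\Phi/t$.

We have $[yz]=by_i\ell-z_j\geq0$ and
$y_i/(y_i+y_j)\geq1/2-d/(4y_i)$. So, by \eqref{eq_means} and~\eqref{eq_rule},
the coefficient of $T_{ijk}^2$ in $\cI$ is
\[
  \frac{y_i^2z_i+y_j^2z_j}{2y_k^2}\cdot\frac{[yz]}{y_i+y_j}
  \geq rm\,\frac{by_i\ell-z_j}{y_i+y_j}
  \geq\frac b2r\ell m-\frac{rw_i}{y_i}
  \geq\frac b2r\ell m-\frac{w_*}{\sqrt t}.
\]
Likewise $0\leq[y^2z]\leq by_i^2\ell$. Using also~\eqref{eq_r}, the coefficient
of $T_{ijk}^2$ in $\cD^2$ is
\[
  \frac{y_i^2+y_j^2}{2(y_i+y_j)^2}\cdot\frac{[y^2z]^2}{y_k^4}
  \leq\left(\frac14+\frac{d^2}{16y_i^2}\right)b^2r^2\ell^2
  \leq\frac{b^2}{4}r\ell m+\frac{bw_*}{4\sqrt t}+\frac{w_*}{16t}.
\]
Summing with the help of~\eqref{eq_sym}, we arrive at
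\[
  \cI\geq\frac b2(\cJ-C\varepsilon\Phi),\qquad
  \cD^2\leq\frac{b^2}{4}(\cJ+C\varepsilon\Phi),\qquad
  \cR\leq Cb\varepsilon\sqrt\Phi.
\]
Lemma~\ref{lem_key} now gives
\[
  \cJ\leq2\sqrt{\Phi(\cJ+C\varepsilon\Phi)}+C\varepsilon\Phi
  \leq2\Phi+\frac{\cJ}{2}+C'\varepsilon\Phi,
\]
which proves~\eqref{eq_J}.

\emph{Step 2: small times.} Let $\psi(\beta,t)=\log(e^\beta\Phi(t)/n)$ and
$t_\beta=64/\beta^2$. Then $\psi(\beta,0)=0$, and $\psi(\beta,t)/\beta$ is
non-decreasing in $\beta$ by Jensen's inequality. By \eqref{eq_Phi}
and~\eqref{eq_J},
\begin{equation}\label{eq_psi}
  \psi(\beta,t)\leq\alpha(\beta)+\frac{\beta^2t}{2}+C\beta\sqrt t
  \quad\text{for }t\geq t_\beta,
  \qquad\text{where }\alpha(\beta)=\psi(\beta,t_\beta).
\end{equation}
In particular,
\[
  \alpha(\beta)\leq\tfrac12\psi(2\beta,t_\beta)\leq\tfrac12\alpha(2\beta)+C.
\]
Let $\mu$ be supported in a ball of radius $R_0$. If $b\geq R_0$, then all the
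$y_i$ lie at all times in $[1/b,\infty)$, where $y^2w$ decreases. In that case
$r\ell m\leq w_*$, so $\Phi'\leq Cb^2\Phi$ for all $t$ and
$\alpha(\beta)\leq C$. Descending by the recursion above, we find that
$\alpha(\beta)\leq C$ for every $\beta>0$, with a constant independent of
$R_0$. For $t\geq t_\beta$ the proposition follows from~\eqref{eq_psi}, because
$\beta\sqrt t\geq8$. For $t<t_\beta$, take $\beta'=8/\sqrt t>\beta$ to get
$\psi(\beta,t)\leq(\beta/\beta')\alpha(\beta')\leq C\beta\sqrt t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_local}}

Run the standard localization of $X_K$ and consider the martingale
\[
  Y_t=\theta_t-ta_t=\int_0^t(\Id-sA_s)\dd W_s.
\]
It is a boundary martingale of the kind used by Paouris and
Pathak~\cite{PaourisPathak}, and the next computation is a form of the
divergence argument in~\cite{Bizeul}. The density $p_t$ of $\mu_t$ with respect
to the law of $X_K$ satisfies $\nabla p_t(x)=(\theta_t-tx)p_t(x)$ and
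$\E p_t(x)=1$ for every $x\in K$. If $\nu$ is the outer unit normal, then
\[
  Y_t=\frac1{\operatorname{vol}(K)}\int_K\nabla p_t
  =\frac1{\operatorname{vol}(K)}\int_{\partial K}p_t\,\nu.
\]
As $h_K$ is sublinear and $h_K(\nu(x))=\ip{x}{\nu(x)}$, we obtain
\begin{equation}\label{eq_div}
  \E h_L(Y_t)\leq\E h_K(Y_t)
  \leq\frac1{\operatorname{vol}(K)}\int_{\partial K}\ip{x}{\nu(x)}=n.
\end{equation}

Now set
\[
  \rho=\sqrt{2\log(R^2/n)}+C_0,\qquad t=(\rho+1)^{-2},\qquad
  \sigma(s)=1-\frac{s}{(1-\rho\sqrt s)^2}.
\]
Note that $0\leq\sigma(s)\leq1$ for $s\leq t$. By Proposition~\ref{prop_cov}
with $\beta=(\rho-C_0)/\sqrt s$, the expected number of eigenvalues of
$A_s^{-1/2}$ below $1-\rho\sqrt s$ is at most
$ne^{-(\rho-C_0)^2/2}=n^2/R^2$; for $R=\sqrt n$ this is trivial. These
correspond to the eigenvalues of $\Id-sA_s$ below $\sigma(s)$. Let $\Sigma_s$
be obtained from $\Id-sA_s$ by raising each of them to $\sigma(s)$, a change of
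at most $1$, and let $N_s=\int_0^s\Sigma_u\dd W_u$. It\^o's isometry gives
$\E|N_t-Y_t|^2\leq tn^2/R^2$. The function $h_L$ is the sum of a linear
function and an $R$-Lipschitz one, and both vectors are centered.
Therefore~\eqref{eq_div} implies
\begin{equation}\label{eq_upper}
  \E h_L(N_t)\leq n(1+\sqrt t).
\end{equation}

For a lower bound we use a classical comparison, as in~\cite{EldanLehec,BK}.
Let $f$ be a mollification of $h_L$ and put
$g(s,x)=\E f\big(x+(\int_s^t\sigma^2)^{1/2}G\big)$. This function is convex in
$x$, so $g(s,N_s)$ has drift
$\frac12\Tr\big((\Sigma_s^2-\sigma(s)^2\Id)\nabla^2g\big)\geq0$. Removing the
mollification, we get
\begin{equation}\label{eq_lower}
  \E h_L(N_t)\geq\Big(\int_0^t\sigma^2\Big)^{1/2}\,\E h_L(G).
\end{equation}
Since $1-\rho\sqrt t=\sqrt t$,
\[
  \int_0^t(1-\sigma^2)\leq2\int_0^t\frac{s\dd s}{(1-\rho\sqrt s)^2}
  \leq4t^{3/2}\int_0^{\sqrt t}\frac{\dd u}{(1-\rho u)^2}\leq\frac{4t}{\rho}.
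\]
Recalling that $\rho\geq8$, we conclude from \eqref{eq_upper}
and~\eqref{eq_lower} that
\[
  \E h_L(G)\leq\frac{n(\rho+2)}{\sqrt{1-4/\rho}}\leq n(\rho+7).
\]
Finally $\E|G|\geq n/\sqrt{n+1}$, so $M^*(L)\leq\sqrt{n+1}\,(\rho+7)$. We may
assume that $R^2\leq n(n+2)$, and then the right-hand side is at most
$\sqrt{2n\log(R^2/n)}+C\sqrt n$. This proves Theorems~\ref{thm_local}
and~\ref{thm_main}. \qed

\section{Mean-norm bound and examples}\label{sec_norm}

\subsection{Proof of Theorem~\ref{thm_gauge}}

Conditioning on a large ball and renormalizing, we may assume that $X$ is
bounded. Fix $0<\delta<1/4$ and let $n$ be large. In this proof, constants and
the symbols $O$ and $o$ may depend on $\delta$, but on nothing else. Put
\[
  t_1=\frac{(1-3\delta)^2}{2\log n},\quad b=\frac{1-2\delta}{2t_1},\quad
  \varepsilon=(\log n)^{-3/2},\quad\eta=(\log n)^{-1/8},\quad
  D=e^{2+8/\delta^2},
\]
and let $p$ be an even integer between $\log n$ and $2\log n$.

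\emph{Step 1: reduction to an exit time.} We use the control $P_t=A_t^{-2}$,
which comes from \cite{EldanSkorokhod,EMZ}. Let $\tau$ be the minimum of $t_1$
and the first time at which $\delta^2$ or $D$ is an eigenvalue of $A_t$. The
observation is stopped at time $\tau$. Until then $a_t=W_t$, and we continue
$W$ beyond $\tau$ with independent increments. By Jensen's inequality,
\[
  \sqrt{t_1}\,\E\norm{G}\leq\E\norm{a_\tau}+\E\norm{W_{t_1}-W_\tau}
  \leq\E\norm{X}+\PP(\tau<t_1)\sqrt{t_1}\,\E\norm{G}.
\]
As $\delta$ is arbitrary, it suffices to prove that $\PP(\tau<t_1)=o(1)$.

By \eqref{eq_ito} and~\eqref{eq_slices}, the drift of $\Tr A_t^p$ is at most
$8p^2\delta^{-2}\Tr A_t^p$. Since $pt_1\leq1$,
\[
  \PP(\norm{A_\tau}_{\op}=D)\leq nD^{-p}e^{8p/\delta^2}\leq1/n.
\]
It remains to treat the event $\mathcal E=\{\lambda_{\min}(A_\tau)=\delta^2\}$.

\emph{Step 2: an extra observation.} Let
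$\xi=\varepsilon X+\sqrt\varepsilon\,G'$, with $G'$ standard Gaussian and
independent of $(X,B)$. Let $A_t'$ be the covariance matrix of $X$ given $\cF_t$
and $\xi$. It has two descriptions. Given $\xi$, it is the covariance process
of a localization with the same control $P_t$, so~\eqref{eq_ito} applies to it.
Given $\cF_t$, it is distributed as $\Gamma_\varepsilon$, where $(\Gamma_s)$ is
the covariance process of the standard localization of $\mu_t$.

Stop $\Gamma_s$ when $\norm{\Gamma_s-A_t}_{\op}$ reaches $\eta$. Until then
$\sum_k(\partial_k\Gamma_s)^2\preceq8(D+1)^3\Id$. By It\^o's formula, the
martingale part $\Xi$ of the stopped process satisfies
$\E\Tr e^{\gamma\Xi_\varepsilon}\leq ne^{C\gamma^2\varepsilon}$ for all real
$\gamma$. The drift part has operator norm at most
$(D+1)^2\varepsilon\leq\eta/2$. Chernoff's bound gives
\begin{equation}\label{eq_close}
  \PP\left(\norm{A_t'-A_t}_{\op}>\eta\;\middle|\;\cF_t\right)
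  \leq2ne^{-c\eta^2/\varepsilon}=2n\exp\left(-c(\log n)^{5/4}\right).
\end{equation}

\emph{Step 3: the drift.} Let $f(\lambda)=e^{-2b\sqrt\lambda}$. Fix $t$ and, in
this step only, work conditionally on $\cF_t$, on the event $\{t<\tau\}$. Then
$P=A_t^{-2}$ is constant and $A'=A_t'$ is a function of $\xi$. Use the notation
of Section~\ref{sec_weights}, now with $y_i^2$ the eigenvalues of $A'$, and put
$\Phi=\E\sum_iw_i$. We claim that the expected drift of $\Tr f(A_t')$ is at
most $(2+o(1))b^2\Phi$.

Here
\[
  f'[y_i^2,y_j^2]=\frac{b[w/y]}{y_i+y_j},\qquad
  [w/y]=\frac{2b\ell m}{y_i}+\frac{w_j}{y_iy_j},\qquad
  [z/y]=\frac{b\ell}{y_i}+\frac{z_j}{y_iy_j}.
\]
Thus $0\leq y_i^2y_j^2f'[y_i^2,y_j^2]\leq2b^2y_iy_j+by_i$, and the last term
of~\eqref{eq_ito} lies between $0$ and $b\delta^{-4}\sum_iy_i^3w_i$. As
$y_i\leq\varepsilon^{-1/2}$, the drift is always bounded by $n^C$. Also
$\Phi\geq n^{-C}$, by~\eqref{eq_close}. Hence any quantity which is bounded by
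a fixed power of $n$, and vanishes outside the event in~\eqref{eq_close}, has
expectation $o(\Phi)$. We call such quantities negligible.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,3]$ and to $0$ on
$[4,\infty)$, and set
\[
  \chi=\chi_0\left(\eta^{-1}\big(\Tr(A'-A_t)^p\big)^{1/p}\right),
  \qquad
  \cJ=\E\,\chi^2\sum_{i,j,k}T_{ijk}^2\,r\ell m.
\]
Then $|\nabla\chi|\leq C/\eta$, and outside the event in~\eqref{eq_close} we
have $\chi=1$ and $\nabla\chi=0$. On the support of $\chi$ we have
$\norm{A'-A_t}_{\op}\leq4\eta$. There, consequently,
$\delta/2\leq y_i\leq2\sqrt D$, and
\begin{equation}\label{eq_forms}
  P=(1+o(1))(A')^{-2},\qquad PA'P=(1+o(1))(A')^{-3}
\end{equation}
as quadratic forms. In particular $\cJ=O(\Phi)$, by~\eqref{eq_sym}.

By~\eqref{eq_U}, the density of $\xi$ satisfies
$\nabla^2U\preceq\varepsilon^{-1}\Id\preceq(\delta^4\varepsilon P)^{-1}$. Apply
Lemma~\ref{lem_key} with
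\[
  F=\chi\exp(-b\sqrt{A'}),\qquad H=-\chi\,(A')^{-1/2}\exp(-b\sqrt{A'}).
\]
Then $\E|(A')^{1/2}H|^2\leq\Phi$, and
$\cR^2=O(\Phi/\varepsilon)=o(b^2\Phi)$ by~\eqref{eq_slices}. All terms
containing $\nabla\chi$ are negligible, and so is $1-\chi^2$ times the drift.
What remains of the first term of~\eqref{eq_ito}, of $\cI$ and of $\cD^2$ is a
non-negative combination of the forms~\eqref{eq_forms}, evaluated at the
vectors $\nabla A'_{ij}$. Up to factors $1+o(1)$, the coefficients of
$\chi^2T_{ijk}^2$ in these three expressions are therefore
\begin{align*}
  ry_j^2\,\frac{b[w/y]}{2(y_i+y_j)}&=\frac{b^2}{2}r\ell m+O(bw_*),\\
  ry_j^2\,\frac{m[z/y]}{y_i+y_j}&=\frac b2r\ell m+O(w_*),\\
  r^2\,\frac{y_j^2(y_i^2+y_j^2)}{2y_i^2(y_i+y_j)^2}\,b^2\ell^2
  &\leq\frac{b^2}{4}r\ell m+O(bw_*).
\end{align*}
In each line we replaced $y_j$ by $y_i$ in a rational factor, at a cost $O(d)$,
and used $bd\ell\leq z_i$. The last line also uses~\eqref{eq_r}.
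By~\eqref{eq_sym},
\[
  \cI\geq\frac b2\big(\cJ-o(\Phi)\big),\qquad
  \cD^2\leq\frac{b^2}{4}\big(\cJ+o(\Phi)\big).
\]
Lemma~\ref{lem_key} gives $\cJ\leq2\sqrt{\Phi\cJ}+o(\Phi)$, that is,
$\cJ\leq(4+o(1))\Phi$. The last term of~\eqref{eq_ito} contributes $O(b\Phi)$.
So the expected drift is at most $b^2\cJ/2+o(b^2\Phi)$, and the claim follows.

\emph{Step 4: conclusion.} The process $\Tr f(A_t')$ and its drift are bounded,
so its martingale part has mean zero. By Step~3, Gr\"onwall's lemma
and~\eqref{eq_close} at time $0$,
\[
  \E\Tr f(A_\tau')\leq e^{(2+o(1))b^2t_1}\,\E\Tr f(A_0')
  \leq n\exp\left(2b^2t_1-2b+o(\log n)\right).
\]
On $\mathcal E$, estimate~\eqref{eq_close} at time $t_1$ shows that
$\lambda_{\min}(A_\tau')\leq4\delta^2$, and hence
$\Tr f(A_\tau')\geq e^{-4b\delta}$, with conditional probability at least
$1/2$. Therefore
\[
  \PP(\mathcal E)\leq2n\exp\left(2b^2t_1-2b(1-2\delta)+o(\log n)\right)
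  =n^{1-\left(\frac{1-2\delta}{1-3\delta}\right)^2+o(1)},
\]
which tends to zero. \qed

\subsection{Optimality of the estimates}\label{sec_opt}

The isotropic simplex can be realized as
\[
  \Delta_n=\Big\{x\in\R^{n+1}:\ \sum_ix_i=0,\ \
  x_i\geq-\sqrt{\tfrac{n+2}{n+1}}\ \text{ for all }i\Big\}.
\]
Let $\gamma_k=\sqrt{2\log k}+O(1)$ be the expected maximum of $k$ independent
standard Gaussian variables. For $G$ standard Gaussian in the hyperplane,
\[
  \E h_{\Delta_n}(G)=\sqrt{(n+1)(n+2)}\,\gamma_{n+1},\qquad
  \E\norm{G}_{\Delta_n}=\sqrt{\tfrac{n+1}{n+2}}\,\gamma_{n+1}.
\]
Hence $M^*(\Delta_n)=\sqrt{2n\log n}+O(\sqrt n)$ and
$M(\Delta_n)=(1+o(1))\sqrt{2\log n/n}$. This shows that
Theorems~\ref{thm_main} and~\ref{thm_gauge} and Corollary~\ref{cor_MM} are
sharp in the sense stated.

For Theorem~\ref{thm_local} it is enough to consider $4n\leq R^2\leq n(n+2)$.
Let $k=\lfloor R^2/n\rfloor-2$, and write $n$ as a sum of integers $n_j$ with
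$k/3\leq n_j\leq k$. The body $K=\prod_j\Delta_{n_j}$ is isotropic, and its
squared circumradius is $\sum_jn_j(n_j+2)\leq R^2$. Since $\E|G|\leq\sqrt n$,
\[
  M^*(K)\geq\frac1{\sqrt n}\sum_jn_j\gamma_{n_j+1}
  \geq\sqrt{2n\log(R^2/n)}-C\sqrt n.
\]

\appendix
\section{The cumulant estimates}\label{sec_app}

We prove Lemma~\ref{lem_cum} from three known results about an isotropic
log-concave vector $X$.

\begin{enumerate}
\item[(a)] For every symmetric matrix $B$, $\Var\ip{BX}{X}\leq8|B|^2$
\cite[Theorem~1.2]{Letwin}; see also \cite[Appendix~A]{Bizeul}.

\item[(b)] For every locally Lipschitz, square-integrable $g$,
$\Var g(X)\leq C\,\E|\nabla g(X)|^2$. This is the Kannan-Lov\'asz-Simonovits
inequality, proved in \cite[Theorem~1.1]{BKL} using a criterion of Song and
Zhang.

\item[(c)] Suppose that $X$ has density $e^{-V}$ on a bounded convex set, with
$V$ smooth and convex near its closure. Then $X$ is distributed as
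$\nabla\varphi(Z)$, where $Z$ has density $e^{-\varphi}$ and $\varphi$ is smooth
and convex, with bounded gradient and Hessian
\cite{CorderoKlartag,KlartagMoment}. The matrix $\mathsf H=\nabla^2\varphi(Z)$
satisfies $\E\Tr(B\mathsf HB\mathsf H)\leq2|B|^2$ for every symmetric $B$
\cite[Theorem~2.5]{Letwin}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem_cum}]
Both bounds in~\eqref{eq_slices} are known \cite{Letwin,BKL}, and we recall the
argument. Let $u$ be a unit vector. For symmetric $B$, (a) gives
\[
  \sum_{i,j,k}T_{ijk}u_iB_{jk}=\E\left[\ip{X}{u}\ip{BX}{X}\right]\leq\sqrt8\,|B|,
\]
which is the first bound by duality. For a symmetric $3$-tensor $B$, let
$g(x)=\sum B_{jkl}x_jx_kx_l-3\sum B_{jkk}x_j$. Each $\partial_jg$ is a centered
quadratic form, so $\E|\nabla g(X)|^2\leq72|B|^2$ by (a). Then (b) gives
\[
  \sum_{i,j,k,l}S_{ijkl}u_iB_{jkl}=\E\left[\ip{X}{u}g(X)\right]\leq C|B|,
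\]
which is the second bound.

For symmetric matrices $B,B'$, put $q(B,B')=\sum_k\Tr(T_kBT_kB')$. We first
show that $q(B,B)\leq4|B|^2$ for $B\succeq0$. For $B=\Id$ this is the
third-moment bound of Chen and Klartag~\cite{ChenKlartag}. Only moments are
involved, so by approximation we may assume that (c) applies, and take
$X=\nabla\varphi(Z)$. Integration by parts gives $\E\mathsf H=\Id$ and
$T_{ijk}=\E[\mathsf H_{ij}X_k]+\E[\mathsf H_{ik}X_j]$. Comparing the cyclic
permutations of this identity, we find $T_k=2\E[X_k\mathsf H]$. The $X_k$ are
centered and orthonormal, so Bessel's inequality and (c) yield
\[
  q(B,B)=\sum_k|B^{1/2}T_kB^{1/2}|^2
  \leq4\left(\E\Tr(B\mathsf HB\mathsf H)-|B|^2\right)\leq4|B|^2.
\]
The symmetric form $q$ is non-negative on pairs of positive semi-definite
matrices. Splitting a symmetric $B$ into its positive and negative parts, we
get $|q(B,B)|\leq q(B_++B_-,B_++B_-)\leq4|B|^2$. Hence
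$|q(B,B')|\leq4|B||B'|$.

It suffices to prove~\eqref{eq_four} column by column, that is, when the $Y_l$
are vectors. Let $Y$ be the matrix with these columns, and let
$Y=\sum_is_i\,u_iv_i^\top$ be its singular value decomposition. By the symmetry
of $T$ and Cauchy-Schwarz,
\begin{align*}
  \sum_{k,l}\ip{T_kY_l}{T_lY_k}
  &=\sum_k\Tr(T_kYT_kY)
  =\sum_{i,j,k}s_is_j\ip{v_j}{T_ku_i}\ip{v_i}{T_ku_j}\\
  &\leq\sum_{i,j,k}s_is_j\ip{v_j}{T_ku_i}^2
  =q\Big(\sum_is_i\,u_iu_i^\top,\sum_js_j\,v_jv_j^\top\Big)\leq4|Y|^2.
  \qedhere
\end{align*}
\end{proof}

\end{document}
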